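# Open-World Learning and Most Specific Concepts in the Description Logic $\mathcal{ALER}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete refinement operator reaches every hypothesis, but it does not tell the learner when to give up. We show that, for $\mathcal{ALER}$ under the Open World Assumption, no stopping rule exists. It is undecidable whether some concept is entailed for a positive example and not for a negative one. This holds with an *empty terminology*, an Abox of ground atoms over two roles, and one *fixed* positive example. It also holds for $\mathcal{FLE}$ and $\mathcal{ALE}$, whereas with disjunction and auxiliary symbols the problem is only coNP-complete. For an empty terminology and a finite vocabulary we then prove two positive results, both allowing complex assertions. Learning is decidable if some positive example reaches no cycle of role assertions, and it is decidable whether an individual has a *most specific concept* in $\mathcal{ALE}$ or $\mathcal{ALER}$. Finally, an individual that reaches a cycle in an Abox of ground atoms has no most specific concept, even if greatest fixpoint definitions are allowed.

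## 1 Introduction

Learning in description logics (DLs) is usually organized as a search through the subsumption order. Badea and Nienhuys-Cheng [3] introduced refinement operators for this purpose. They chose a target language without disjunction, $\mathcal{ALER}$, so that a hypothesis cannot simply list the examples. They tested coverage after closing the roles, and left the effect of the Open World Assumption (OWA) for later study. Open-world coverage has since become a standard setting [11, 7, 8].

A learner can be both complete and terminating only if the existence of a correct hypothesis is decidable. Funk et al. [7] proved decidability for $\mathcal{EL}$ and $\mathcal{ALC}$. They proved undecidability for $\mathcal{ELI}$ with $\mathcal{ELI}$ terminologies, and for $\mathcal{EL}$ hypotheses with $\mathcal{ALC}$ terminologies. Both negative results depend on the terminology. Without one, even the problem for arbitrary first-order hypotheses is only coNP-complete [8].

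Bottom-up learning starts instead from the *most specific concept* (MSC) of an example, which need not exist. In $\mathcal{ALN}$ and $\mathcal{EL}$, existence is restored by cyclic definitions with greatest fixpoint semantics [2, 1]. Existence for a single individual is decidable in $\mathcal{EL}$ and $\mathcal{ELI}$ [14, 9]. For $\mathcal{ALE}$, Küsters and Molitor [10] showed how to compute approximations of bounded depth, but we know of no earlier procedure that decides existence.

One might expect value restrictions to be irrelevant when the data are ground atoms, since every individual may have unknown role fillers. This is not so.

*Example 1.* Let $\mathcal A=\{r(a,a)\}$ and $n\ge1$. Then
$$\mathcal A\models(\exists r^m.\forall r^n.\exists r.\top)(a)\quad\text{iff}\quad m\ge n.$$
Let $m\ge n$. If $a$ satisfies $\forall r^n.\exists r.\top$, follow the loop $m$ times. Otherwise a path of length $n$ leads from $a$ to an element without $r$-fillers. That element satisfies $\forall r^n.\exists r.\top$ vacuously, and we reach it after $m-n$ turns of the loop. The converse is Lemma 3 below.

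So a single ground atom can compare two numbers. We develop this observation as follows, always with an empty terminology.

- Open-world learning from ground atoms is undecidable in $\mathcal{FLE}$, $\mathcal{ALE}$ and $\mathcal{ALER}$, with one fixed positive example and one negative example (Theorem 10).
- For ground atoms, one example of each sign and auxiliary symbols allowed, every choice of constructors from $\mathcal{ALER}$ and $\sqcup$ that includes $\sqcap$ and $\exists$ gives a problem that is polynomial, coNP-complete or undecidable (Theorem 12).
- Over a finite vocabulary, learning in $\mathcal{ALE}$ and $\mathcal{ALER}$ is decidable if some positive example reaches no cycle (Theorem 16). Over a finite vocabulary, the existence of an MSC is decidable for all Aboxes (Theorem 18).
- Greatest fixpoints do not provide an MSC for an individual that reaches a cycle in an Abox of ground atoms (Theorem 19).

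That instance checking in $\mathcal{ALE}$ requires reasoning by cases is due to Schaerf [13]. The idea of letting a query encode a computation, while different models check different parts of it, comes from Botoeva et al. [4], where a terminology does the checking. Our negative example is modelled on the simulation duals of [6].

## 2 The learning problem under the Open World Assumption

A role $R$ is a nonempty conjunction of primitive roles $P$. An $\mathcal{ALER}$ concept is a conjunction whose *conjuncts* have the forms
$$A,\qquad \neg A,\qquad \bot,\qquad \exists R.D,\qquad \forall R.D,$$
where $A$ is a concept name and $D$ is a concept. The empty conjunction is $\top$. The language $\mathcal{ALE}$ has only primitive roles, and $\mathcal{FLE}$ also omits $\neg A$ and $\bot$. The semantics is the usual one, with unique names. A concept is *valid* if it holds at every element of every interpretation. For a word $w=P_1\cdots P_m$, we write $\exists w$ for $\exists P_1\cdots\exists P_m$, and similarly $\forall w$.

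We view an interpretation as a graph. The *label* of an edge is the set of primitive roles that contain it.

We view a concept as a tree. Its *nodes* are the concept itself and the occurrences of fillers $D$ of restrictions. The *level* of a node is the number of restrictions enclosing it, and the *depth* of a concept is its largest level. The *skeleton* consists of the nodes that are not inside a value restriction. A *pruning* of $C$ is obtained by deleting conjuncts at any levels. Every pruning of $C$ subsumes $C$.

An Abox $\mathcal A$ is a finite set of assertions $C(x)$ and $P(x,y)$. It is *plain* if each such $C$ is a concept name. The *least model* of a plain Abox consists of its individuals, with exactly the asserted facts. A concept $C$ is *certain for* $a$ if $\mathcal A\models C(a)$. Certainty and Abox consistency are decidable, even with disjunction [5].

**Definition 1.** A *learning problem* consists of an Abox and nonempty sets of positive and negative individuals. A *solution* is a concept that is certain for every positive individual and for no negative one.

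Equivalently, for a new name $T$, the sufficient definition $T\leftarrow C$ entails $T$ for all positive examples and for no negative one. This is called weak separability in [8].

The coverage test of [3] is different, because it closes the roles. Over a finite vocabulary this leaves only finitely many relevant models. The subsets of their disjoint union that concepts can define are computable by saturation, so the closed-role problem is decidable.

## 3 Concepts that are certain in plain Aboxes

Throughout this section $\mathcal A$ is plain. We write $\mathcal A_a$ for its restriction to the individuals reachable from $a$ along role assertions.

**Lemma 2.** *Let $h$ be a homomorphism from $\mathcal A_a$ to an interpretation $\mathcal J$. Every concept certain for $a$, with or without disjunction, holds at $h(a)$.*

*Proof.* Add the individuals of $\mathcal A$ to $\mathcal J$ as new elements. Give each reachable $x$ the concept names and outgoing labelled edges of $h(x)$. For each assertion $P(x,y)$, also give it an edge to $y$ labelled like $(h(x),h(y))$. Give the remaining individuals their asserted facts. The result is a model of $\mathcal A$. By induction on concepts, each reachable $x$ satisfies the same concepts as $h(x)$. ∎

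In particular, certainty for $a$ depends only on $\mathcal A_a$.

A *probe* is a concept $\exists R_1\cdots\exists R_m.\forall S_1\cdots\forall S_n.\exists P.\top$ with $n\ge1$.

**Lemma 3.** *If such a probe is certain for $a$, then $n\le m$. If moreover $m\ge1$ and no role assertion ends in $a$, then $n<m$.*

*Proof.* Extend the least model by elements $y_1,\dots,y_n$. Add edges, labelled with all roles, from every individual to $y_1$, and from $y_i$ to $y_i$ and $y_{i+1}$ for $i<n$. Every element except $y_n$ has a path of exactly $n$ such edges to $y_n$, which has no successors. So $\forall S_1\cdots\forall S_n.\exists P.\top$ holds only at $y_n$, whose distance from $a$ is $n$.

For the second claim, omit the edge from $a$ to $y_1$. No nonempty path ends in $a$, and the distance from $a$ to $y_n$ now exceeds $n$. ∎

A concept is *pure* if it contains neither concept names nor $\bot$. A node is *anchored* if it is the root or a concept name occurs somewhere in it. We fix two primitive roles $r,e$, and call an element *reflexive* if it has both an $r$-loop and an $e$-loop.

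**Lemma 4.** *Let the $\mathcal{ALER}$ concept $C$ be certain for $a$.*

*(a) $C$ contains no $\bot$ and no negation, and no concept name occurs inside a value restriction.*

*(b) If $\mathcal A$ uses only the roles $r,e$, then every pure conjunct of an anchored node holds at every reflexive element of every interpretation. In particular, the value restrictions that are conjuncts of anchored nodes are valid.*

*Proof.* (a) By Lemma 2, $C$ holds in the one-element interpretation where all names and roles are true. There $\exists R.D$ and $\forall R.D$ are both equivalent to $D$, so every conjunct of every node holds. This excludes $\bot$ and negation.

Now add a second element without concept names, and edges to it from both elements, labelled with all roles. A concept containing a name fails at the second element. Hence a value restriction containing a name fails at both elements, and so does every concept containing that restriction. But $C$ still holds at the first element, by Lemma 2.

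(b) Let $x$ be reflexive in $\mathcal J$. Erase all concept names from $\mathcal J$. Add an element $x'$ with all concept names, the outgoing labelled edges of $x$, and a loop labelled like that of $x$. Then $x$ and $x'$ satisfy the same pure concepts, and $C$ holds at $x'$ by Lemma 2.

By (a), a node containing a name fails at all old elements, because they cannot reach $x'$. Going down from the root, every anchored node therefore holds at $x'$. Its pure conjuncts thus hold at $x$.

For the last claim, a value restriction in $C$ is pure by (a). If it is not valid, we can falsify it at a reflexive element by attaching a suitable successor. ∎

### 3.1 Comparing numbers

Let $\mathcal G$ be the following Abox:
$$\begin{array}{l}
r(u_0,u_1),\ r(u_1,u_2),\ r(u_2,u_2),\ e(u_2,u_1),\\
r(z_0,z_1),\ r(z_1,z_2),\ e(z_2,z_1),\\
r(\ell,\ell),\ e(\ell,c_{-1}),\ r(c_1,c_0),\ r(c_0,c_{-1}).
\end{array}$$
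Write $u=u_0$, $z=z_0$ and $c=c_{-1}$. We represent $k\ge0$ by the *numeral*
$$Y_k=\exists r^{k+2}.\exists e.V_k,\qquad\text{where}\quad V_k=\forall r^{k+1}.\forall e.\exists r.\top .$$

**Proposition 5.** *$\mathcal G$ entails $Y_k(u)$ and $Y_0(z)$. For $\delta\in\{-1,0,1\}$ with $k+\delta\ge0$, it entails $Y_k(\ell)\vee Y_{k+\delta}(c_\delta)$.*

*Proof.* If $V_k$ fails at $x$, then an $r^{k+1}e$-path leads from $x$ to an element without $r$-successors. That element satisfies every $V_j$.

There is an $r^{k+1}e$-path from $u_1$ to itself. So $\exists r^{k+1}.\exists e.V_k$ holds at $u_1$, whether or not $V_k$ does, and $Y_k$ holds at $u$. The same argument applies to $z$ when $k=0$.

If $V_k$ holds at $c$, then $Y_k$ holds at $\ell$. Otherwise an $r^{k+\delta+2}e$-path leads from $c_\delta$ to an element satisfying $V_{k+\delta}$. ∎

A learner is not obliged to use numerals, so we need a converse for arbitrary pure concepts.

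**Definition 6.** A pure concept $X$ is *active* if $\mathcal G\not\models X(\ell)$. An integer $k\ge-2$ is a *reading* of $X$ if $X$ is subsumed by a probe of the form $\exists r^{k+2}.\exists e.\forall S_1\cdots\forall S_n.\exists P.\top$.

Lemma 2 gives two facts about $\mathcal G$. An active concept is not certain for $c_0$, since we can map $c_0$ and $c$ to $\ell$. A concept certain for $z$ is certain for $u$, since we can map $z_i$ to $u_i$.

**Proposition 7.** *Let $X$ and $X'$ be active and certain for $u$.*

*(a) Every reading of $X$ is nonnegative. If $X$ is certain for $z$, every reading is $0$.*

*(b) If $\mathcal G\models X(\ell)\vee X'(c_\delta)$, then $X$ has a reading. Moreover, $k'\le k+\delta$ for all readings $k$ of $X$ and $k'$ of $X'$.*

*Proof.* (a) In the least model, an $r^me$-path from $u$ has $m\ge2$, and one from $z$ has $m=2$.

(b) *Step 1: $X'$ fails at $c_\delta$ in the least model.* Otherwise its skeleton has depth at most 2 and uses only the role $r$. Since $X'$ is active, some skeleton node has a value restriction that is not valid. Thus $X'\sqsubseteq\exists r^j.\forall S.Z$ with $j\le2$ and $Z$ not valid. In the least model, give $u_j$ a new $S$-successor at which $Z$ fails. Every path of length $j$ from $u$ still ends in $u_j$. So $X'$ fails at $u$, a contradiction.

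*Step 2: $X$ has a reading.* Suppose it has none. Take a model $\mathcal J$ of $\mathcal G$ in which $X$ fails at $x=\ell^{\mathcal J}$. Let $\mathcal I$ be the disjoint union of the least model and $\mathcal J$, with the individuals interpreted in the former. Give $\ell$ in addition all outgoing labelled edges of $x$.

Let $D$ be a node of $X$ reached from the root through restrictions $\exists r$ only. We show, by induction from the leaves, that if $D$ holds at $\ell$ in $\mathcal I$, then it holds at $x$. Its value restrictions hold at $x$, because $\ell$ has all the successors of $x$. For a conjunct $\exists S.Z$, consider its witness at $\ell$.

- A witness in $\mathcal J$ also serves for $x$.
- If the witness is $\ell$, then $S=r$. Use the induction hypothesis and the $r$-loop at $x$.
- If the witness is $c$, then $S=e$, and $Z$ is a conjunction of value restrictions because $c$ has no successors. An outermost existential restriction in $Z$ would give a reading of $X$. So $Z$ is built from $\top,\sqcap,\forall$ and is valid. Any $e$-successor of $x$ is then a witness, and $x$ has one.

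Hence $X$ fails at $\ell$ in $\mathcal I$. By Step 1, $X'$ fails at $c_\delta$ in $\mathcal I$. This contradicts the assumption.

*Step 3: the inequality.* Take a probe giving the reading $k$, with value restrictions over $S_1,\dots,S_n$. It is certain for $u$, so $n\le k+2$ by Lemma 3. In the least model, attach to $c$ a simple path with edge labels $S_1,\dots,S_n$. The probe now fails at $\ell$, and so does $X$. Therefore $X'$ holds at $c_\delta$, which must have an outgoing path of length $k'+3$. Its longest outgoing path has length $\delta+1+n\le\delta+k+3$. ∎

## 4 Undecidability of learning

A *two-counter machine* $\mathcal M$ has finitely many states, an initial state $q_0$, a final state, and transitions $(q,\gamma,q')$, at most one for each pair $(q,\gamma)$. The operation $\gamma$ is $inc_j$, $dec_j$ or $zero_j$ for $j\in\{1,2\}$. Let $\delta_j(\gamma)\in\{-1,0,1\}$ be its effect on counter $j$. An operation is *enabled* in $q$ if it labels a transition from $q$. A seventh operation, $halt$, is enabled exactly in the final state.

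A *control path* is a sequence $\gamma_0\cdots\gamma_N$ in which $\gamma_0\cdots\gamma_{N-1}$ leads from $q_0$ to the final state and $\gamma_N=halt$. We may assume that every control path begins with $zero_1\,zero_2$. The path is *executable* if there are numbers $k_{i,j}\ge0$ such that, for $i<N$,
$$k_{i+1,j}=k_{i,j}+\delta_j(\gamma_i),\qquad k_{i,j}=0\ \text{ whenever }\gamma_i=zero_j .$$
The machine *halts* if it has an executable control path. Halting is $\Sigma^0_1$-complete [12].

We use ten *registers*: the counters $1,2$ and the *selectors* $s_{t,\beta}$ for $t\in\{1,\dots,4\}$ and $\beta\in\{0,1\}$. There are 24 concept names: $T_j$ for each register $j$, and $A_{\gamma,p}$ for each operation $\gamma$ and parity $p\in\{0,1\}$.

A *comb* over a control path, with pure *entries* $X_{i,j}$, is the concept $\exists r.K_0$, where
$$K_i=A_{\gamma_i,\,i\bmod2}\ \sqcap\ \mathop{\sqcap}_{j}\exists r.(T_j\sqcap\exists r.X_{i,j})\ \sqcap\ \exists r.K_{i+1}.$$
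The last conjunct is omitted for $i=N$. The *standard comb* of an executable path has entries $Y_{k_{i,j}}$ for the counters and $Y_0$ for the selectors. It is an $\mathcal{FLE}$ concept.

The positive example will check the arithmetic of a comb. The negative example will force every solution to contain one.

### 4.1 The positive example

Consider a step $i<N$ with operation $\gamma$, and a counter $j$. Put $X=X_{i,j}$, $X'=X_{i+1,j}$ and $\delta=\delta_j(\gamma)$. The four *tests* for $\gamma$ and $j$ are:

1. $X(z)$ if $\gamma=zero_j$, and $X(u)$ otherwise;
2. $X'(u)$;
3. $X(\ell)\vee X'(c_\delta)$;
4. $X'(\ell)\vee X(c_{-\delta})$.

An entry takes part in several tests, but a match of the comb evaluates it at only one element. We therefore let the model choose which tests are run.

A *track* $\tau$ consists of a parity, a counter and a test number. We identify the 16 tracks with bit strings $\tau_1\tau_2\tau_3\tau_4$. A *placement* $f$ maps registers to individuals of $\mathcal G$. A pair $(f,f')$ *meets* a test for counter $j$ if the test has the disjunct $X(f(j))$ or the disjunct $X'(f'(j))$. This depends only on the form of the test, with $X,X'$ read as variables. Put $g_0=\ell$ and $g_1=c_0$.

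The Abox $\mathcal A^+$ consists of the following parts. It does not depend on $\mathcal M$.

- Five disjoint copies $\mathcal G_0,\dots,\mathcal G_4$ of $\mathcal G$. The counters use $\mathcal G_0$, and $s_{t,0},s_{t,1}$ use $\mathcal G_t$.
- For each register $j$ and individual $g$ of $\mathcal G$, an individual $\langle j,g\rangle$. It has the name $T_j$ and one $r$-edge, to $g$ in the copy used by $j$.
- For each track, operation, parity and placement, an individual $\langle\tau,\gamma,p,f\rangle$. It has the name $A_{\gamma,p}$ and $r$-edges to all $\langle j,f(j)\rangle$.
- For $\gamma\ne halt$, an $r$-edge from $\langle\tau,\gamma,p,f\rangle$ to $\langle\tau,\gamma',1-p,f'\rangle$ whenever $p$ differs from the parity of $\tau$, or $(f,f')$ meets the test for $\gamma$ specified by $\tau$.
- An individual $a$, with an $r$-edge to $\langle\tau,\gamma,0,f\rangle$ whenever $f(s_{t,\tau_t})=g_{\tau_t}$ for all $t$.

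**Proposition 8.** *(a) Every standard comb is certain for $a$.*

*(b) If a comb with active entries is certain for $a$, then its control path is executable.*

*Proof.* (a) Take a model of $\mathcal A^+$. By Proposition 5, for each $t$ we can choose $\tau_t$ so that $Y_0$ holds at $g_{\tau_t}$ in $\mathcal G_t$. This determines a track $\tau$. Put $f_0(s_{t,\tau_t})=g_{\tau_t}$.

For each $i<N$ with the parity of $\tau$, the test specified by $\tau$ has a disjunct true in $\mathcal G_0$, again by Proposition 5. Set $f_i(j)$ or $f_{i+1}(j)$ according to that disjunct. These choices do not conflict, because the pairs $\{i,i+1\}$ are disjoint. Set all remaining values of the placements to $u$.

Every entry $X_{i,j}$ now holds at $f_i(j)$ in the copy used by $j$. The individuals $\langle\tau,\gamma_i,i\bmod2,f_i\rangle$ form an $r$-path from $a$ that witnesses the comb.

(b) We first show that $\mathcal G$ entails every test of every step. Suppose that a test of step $i$ fails in some model of $\mathcal G_0$. Let $\tau$ specify this test and the parity of $i$. For each $t$, put $\beta=1-\tau_t$ and choose a model of $\mathcal G_t$ in which $X_{0,s_{t,\beta}}$ fails at $g_\beta$. This is possible because the entry is active.

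Erase all concept names from these five models, which does not affect pure concepts. Take their disjoint union, and add the rest of $\mathcal A^+$ with exactly the asserted facts.

The comb holds at $a$ in this model. It is therefore witnessed by a path of individuals $\langle\tau',\gamma_m,m\bmod2,f_m\rangle$, with each $X_{m,j}$ true at $f_m(j)$. The condition on edges leaving $a$ forces $\tau'=\tau$. So $(f_i,f_{i+1})$ meets the chosen test, and one of its disjuncts is true. This is a contradiction.

By tests 1 and 2, all counter entries are certain for $u$. By tests 3 and 4 and Proposition 7, each has a reading. Fix one reading $k_{i,j}\ge0$ for each. The same proposition gives
$$k_{i+1,j}\le k_{i,j}+\delta_j(\gamma_i),\qquad k_{i,j}\le k_{i+1,j}-\delta_j(\gamma_i),$$
and test 1 gives $k_{i,j}=0$ when $\gamma_i=zero_j$. So the path is executable. ∎

### 4.2 The negative example

The Abox $\mathcal A^-_{\mathcal M}$ is disjoint from $\mathcal A^+$. It contains one copy of $\mathcal G$ and the following individuals, for all registers $j$, operations $\gamma$, states $q$ and parities $p$.

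| Individual | Concept names | $r$-edges to |
|---|---|---|
| $w$ | all 24 | |
| $o_j$ | all except $T_j$ | $w$ |
| $y_j$ | $T_j$ | $\ell$ |
| $x_{\gamma,p,j}$ | $A_{\gamma,p}$ | $o_j$ and $y_j$ |
| $o_{q,p}$ | all except the $A_{\gamma,p}$ with $\gamma$ enabled in $q$ | $w$ |
| $n_{q,\gamma,p}$, for a transition $(q,\gamma,q')$ | $A_{\gamma,p}$ | all of $Next(q',1-p)$ |
| $b$ | none | all of $Next(q_0,0)$ |

Here $Next(q,p)$ consists of $o_{q,p}$, all $n_{q,\gamma,p}$, and all $x_{\gamma,p,j}$ with $\gamma$ enabled in $q$. In addition, every individual in the table except the $y_j$ has an $r$-loop and an $e$-loop. The loops prevent concepts like those of Example 1 from separating $a$ from $b$.

**Proposition 9.** *(a) No standard comb is certain for $b$.*

*(b) If an $\mathcal{ALER}$ concept $C$ is certain for $a$ and not for $b$, then some pruning of $C$ is a comb with active entries over a control path of $\mathcal M$.*

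*Proof.* (a) Extend the least model by an $r$-loop at $c$ and an $e$-edge from $c$ to a new element without successors. Every $V_k$ fails at $c$, so every numeral fails at $\ell$. Hence $\exists r.(T_j\sqcap\exists r.Y_k)$ fails at each $x_{\gamma,p,j}$.

Let $q_i$ be the state before operation $\gamma_i$, and put $p=i\bmod2$. We show by downward induction that $K_i$ fails throughout $Next(q_i,p)$. Only the individuals $x_{\gamma_i,p,j}$ and, for $i<N$, $n_{q_i,\gamma_i,p}$ have the required name. The former have just been handled. The successors of the latter are itself, whose name has the wrong parity for $K_{i+1}$, and the members of $Next(q_{i+1},1-p)$. This completes the induction. Since $b$ has no name, $\exists r.K_0$ fails at $b$.

(b) The concept $C$ holds at $a$ in the least model of $\mathcal A^+$. Together with Lemma 4(a), this shows the following.

- Each node has at most one concept name as a conjunct, and it is one of the 24. The root has none.
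- Each anchored node other than the root is the filler of a restriction $\exists r$.
- If a node has the conjunct $T_j$, then its existential conjuncts have the form $\exists r.X$ with $X$ pure.

Fix a model of $\mathcal A^-_{\mathcal M}$ in which $C$ fails at $b$. By Lemma 4(b) and induction, every anchored node holds at $w$. The same lemma gives:

> (∗) If an anchored node fails at an individual $x$ with asserted $r$- and $e$-loops, then either it has a name conjunct not asserted for $x$, or it has an anchored child that fails at all $r$-successors of $x$.

Applied to the root and $b$, this yields an anchored child $v_0$ that fails throughout $Next(q_0,0)$. Suppose that we have an anchored node $v_i$ failing throughout $Next(q_i,p)$, where $p=i\bmod2$.

Apply (∗) at $o_{q_i,p}$. The second alternative is excluded by $w$. So the name of $v_i$ is $A_{\gamma_i,p}$ for some $\gamma_i$ enabled in $q_i$.

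For each register $j$, apply (∗) at $x_{\gamma_i,p,j}$. We obtain an anchored child of $v_i$ that fails at both $o_j$ and $y_j$. By (∗) at $o_j$, its name is $T_j$. Its value restrictions are valid. Its failure at $y_j$ is therefore due to a conjunct $\exists r.X_{i,j}$, where $X_{i,j}$ is pure and fails at $\ell$. Thus $X_{i,j}$ is active.

If $\gamma_i=halt$, stop. Otherwise there is a transition $(q_i,\gamma_i,q_{i+1})$, and (∗) at $n_{q_i,\gamma_i,p}$ gives a child $v_{i+1}$ failing throughout $Next(q_{i+1},1-p)$. The process stops because $C$ is finite. The selected conjuncts form the required comb. ∎

**Theorem 10.** *Consider the plain Abox $\mathcal A^+\cup\mathcal A^-_{\mathcal M}$, with positive example $a$ and negative example $b$. The following are equivalent:*

1. *$\mathcal M$ halts;*
2. *there is an $\mathcal{FLE}$ solution using only the symbols of the Abox;*
3. *there is an $\mathcal{ALER}$ solution, possibly using further symbols.*

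*Hence the existence of a solution is $\Sigma^0_1$-complete for $\mathcal{FLE}$, $\mathcal{ALE}$ and $\mathcal{ALER}$. This holds already for plain Aboxes with two roles, a fixed set of concept names, one fixed positive example and one negative example.*

*Proof.* By Lemma 2, the two parts of the Abox do not affect each other. Propositions 8(a) and 9(a) show that 1 implies 2. Clearly 2 implies 3. A pruning of a concept certain for $a$ is certain for $a$, so Propositions 9(b) and 8(b) show that 3 implies 1. For the upper bound, enumerate the concepts and test each one. ∎

**Corollary 11.** *For these languages and problems, no terminating algorithm finds a solution whenever one exists. The size of a smallest solution is not bounded by any computable function of the Abox.*

*Proof.* Proposed solutions can be tested, so such an algorithm would decide halting. A size bound would also decide it, because every solution contains a comb over an executable path. ∎

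This applies to every refinement operator and every search heuristic. In particular, a heuristic that discards all hypotheses above a computable size must discard all the solutions of some solvable problem.

### 4.3 The influence of the constructors

The decidable cases below use known techniques, namely simulations and the colouring of individuals by auxiliary symbols [7, 8].

**Theorem 12.** *Let $\mathcal L$ have concept names, $\sqcap$ and $\exists$, together with any selection of $\top$, $\bot$, $\neg A$, $\forall$, $\sqcup$ and role conjunction. Consider plain Aboxes with one positive example $a$ and one negative example $b$, and let solutions use auxiliary concept and role names. The existence of an $\mathcal L$ solution is*

1. *undecidable if $\mathcal L$ has $\forall$ and $\top$, but not $\sqcup$;*
2. *coNP-complete if $\mathcal L$ has $\sqcup$, and also has either $\neg A$ or both $\forall$ and $\top$;*
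3. *decidable in polynomial time otherwise.*

*Proof.* Case 1 follows from Theorem 10.

In case 2, we show that a solution exists iff no homomorphism from $\mathcal A_a$ to the least model sends $a$ to $b$. This condition is coNP-complete, by reduction from non-3-colourability. It is necessary by Lemma 2.

For sufficiency, choose for each individual $y$ a pair $(U_y,U'_y)$ over new symbols, either $(B_y,\neg B_y)$ or $(\exists P_y.\top,\forall P_y.B)$. A *colour* is a conjunction containing one member of each pair. Every element of every interpretation satisfies some colour. Let $\mathcal J$ be the least model, expanded by $B_y=\{y\}$, or by $P_y=\{(y,y)\}$ and $B=\emptyset$. No colour holds at two elements of $\mathcal J$.

Let $n$ be the number of individuals. For an assignment $\chi$ of colours to individuals, let $C_\chi$ be the existential concept that describes the unfolding of $\mathcal A_a$ to depth $n$, with $\chi(x)$ added at each copy of $x$. The disjunction of all $C_\chi$ is certain for $a$. If some $C_\chi$ held at $b$ in $\mathcal J$, then mapping each reachable $x$ to the element of colour $\chi(x)$ would give a homomorphism sending $a$ to $b$. So the disjunction is a solution.

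In case 3, let $C$ be a solution. If $\mathcal L$ has negation, then it lacks $\sqcup$, and $C$ is negation-free by Lemma 4(a).

If $\mathcal L$ has $\forall$, then it lacks $\top$. Extend the least model by an element without names that is a successor, for all roles, of every element including itself. All subconcepts of $C$ fail there, so all value restrictions of $C$ fail everywhere. Replacing them by $\bot$ gives a stronger concept that holds at $a$ in the least model.

Now move the disjunctions to the top and select a disjunct true at $a$ in the least model. It is a solution built from names, $\sqcap$, $\exists$ and, if available, $\top$. Such concepts are certain exactly when they hold in the least model.

With $\top$, a solution therefore exists iff $b$ does not simulate $a$ in the least model. The simulation must respect role conjunctions if $\mathcal L$ has them. Without $\top$, first restrict the side of $a$ to the individuals from which a concept assertion is reachable. There is no solution if this removes $a$. Simulation is decidable in polynomial time. ∎

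When $\forall$ and $\top$ are available, the solutions in case 2 can be taken to be disjunctions of $\mathcal{FLE}$ concepts. So case 2 also describes sets of sufficient definitions that may cover an example jointly, by cases. Undecidability comes from asking one disjunction-free definition to cover it.

## 5 Learning from acyclic examples

From now on the language is $\mathcal{ALE}$ or $\mathcal{ALER}$, and all concepts are over a finite vocabulary given with the input. The Abox $\mathcal A$ may contain arbitrary assertions of the language. We assume that it is consistent, since otherwise every concept is certain for every individual.

Let $\mathcal A$ have $n$ individuals and $s$ existential restrictions, and let its assertions have depth at most $t$. Put $d=n+t$. A concept is *shallow* if its skeleton has depth at most $d$. Its value restrictions may still be arbitrarily deep.

The *unravelling* of a model $\mathcal J$ has the individuals as its elements of *height* 0. Pairs of individuals occurring in role assertions are joined by edges labelled as in $\mathcal J$. Below each individual hangs the tree unfolding of $\mathcal J$ from that individual, with heights $1,2,\dots$. Every element satisfies the same concepts as its original in $\mathcal J$.

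The assertions remain true if subtrees rooted at heights greater than $t$ are removed or replaced. If $a$ reaches no cycle of role assertions, removing these subtrees leaves no path from $a$ longer than $d$. Hence *every concept certain for such an individual is shallow*.

We bound first the width of a solution and then its depth.

**Lemma 13.** *One can compute $W$ such that every shallow concept $C$ not certain for an individual $b$ has a pruning that is not certain for $b$ and has at most $W$ nodes on each level.*

*Proof.* Let $C$ fail at $b$ in $\mathcal J$. We build a thin version of the unravelling. Each element is a copy of an element of $\mathcal J$, with names and edge labels inherited from $\mathcal J$. It carries a *load*, which is a set of nodes false at its original. For each node in a load, we *pick* one conjunct false at that original.

Start with the individuals and the edges between them, as in the unravelling, and put the root in the load of $b$. Whenever $\exists R.D$ is picked at an individual, put $D$ in the load of each individual that is its $R$-successor. Only skeleton nodes are involved, so each of these loads has size at most $\kappa=1+n+\dots+n^d$.

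Give each element $y$ the following children, all distinct.

- For each picked $\forall R.D$, a copy of an $R$-successor at which $D$ fails. Put $D$ in its load.
- If $y$ has height less than $t$, a copy of a witness for each existential restriction of $\mathcal A$ true at the original of $y$.

For each picked $\exists R.D$, also put $D$ in the load of every child that is an $R$-successor.

By induction, a subconcept of an assertion that has depth at most $t-h$ holds at an element of height $h$ whenever it holds at the original. So we have built a model of $\mathcal A$. Let $C_0$ retain exactly the conjuncts that were picked somewhere. By induction from the leaves, each node in the load of $y$ fails at $y$ after this pruning. Thus $C_0$ fails at $b$.

It remains to count. The load of a child is no larger than that of its parent. Hence each height up to $t$ has at most $n(\kappa+s)^t$ elements. Consider an element of height at least $t$, with a load of size $\lambda$ and with $\mu$ children. Each child has a load of size at most $\lambda-\mu+1$, and
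$$\mu\,2^{\lambda-\mu+1}\le2^\lambda .$$
So the sum of $2^{|\mathrm{load}|}$ over one height does not increase from height $t$ on. Every height therefore has at most $n(\kappa+s)^t2^\kappa$ elements.

Nodes of level $i$ occur in loads only at heights $i-d,\dots,i$. Each node of level $i+1$ in $C_0$ comes from a pick for one of these occurrences. We can take $W=(d+1)\,\kappa\,n(\kappa+s)^t2^\kappa$. ∎

**Definition 14.** A set of nodes is *refutable* if all its members fail at a common element of some interpretation. The *window* of $C$ at $h$ is the forest of nodes of levels $h,\dots,h+d$, together with the family of its refutable sets. The forest records the quantifier and role on each edge, and the conjuncts $A,\neg A,\bot$ at each node.

**Lemma 15.** *Let $C$ be shallow, let $h,h'>d$, and let $\iota$ be an isomorphism from its window at $h$ to its window at $h'$. Obtain $C'$ by replacing each node $v$ of level $h$ with the concept $\iota(v)$. Then $C'$ is shallow and is certain for the same individuals as $C$.*

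*Proof.* The two concepts have the same skeleton, agree down to level $h+d$, and have the same window at $h$. We use only these symmetric facts. It thus suffices to turn a model in which $C$ fails at $b$ into one in which $C'$ fails at $b$.

Unravel the model. At each element $y$ of height $h$, the window nodes of $C$ that fail at $y$ form a refutable set. The corresponding set in $C'$ is refutable too. Replace the subtree at $y$ by an interpretation that refutes this set at $y$, keeping the label of the edge from its parent. Since $h>t$, we still have a model of $\mathcal A$.

Call a pair $(v,y)$ *relevant* in two cases: $y$ is an individual and $v$ is a skeleton node; or $y$ has height $i$ with $1\le i\le h$, and the level of $v$ lies in $[i,i+d]$. We claim that, for a relevant pair, if $v$ failed at $y$ in the old model, then its counterpart in $C'$ fails at $y$ in the new one.

Use downward induction on the level of $v$. At height $h$ the claim holds by construction. At smaller heights, take a conjunct of $v$ that failed at $y$.

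- A literal or $\bot$ still fails.
- For $\forall R.D$, the filler failed at a child of $y$ that is an $R$-successor. This is a relevant pair.
- For $\exists R.D$, the filler failed at all $R$-successors of $y$. All these pairs are relevant.

The claim follows. Apply it to the root and $b$. ∎

**Theorem 16.** *For $\mathcal{ALE}$ and $\mathcal{ALER}$ over a given finite vocabulary, with an empty terminology and arbitrary assertions, the existence of a solution is decidable if some positive example reaches no cycle of role assertions.*

*Proof.* Solutions for the separate negative examples can be conjoined, so assume that there is only one. Every solution is shallow. By Lemma 13, if there is a solution, then there is one with at most $W$ nodes per level. Choose such a solution of least depth.

We can compute a bound $\omega$ on the number of isomorphism types of windows of this width. If the depth exceeded $d+\omega$, two nonempty levels $h'>h>d$ would have isomorphic windows. Lemma 15 would then give a solution of smaller depth with the same bound on its width.

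So it suffices to test the concepts of depth at most $d+\omega$. Up to repetition and order of conjuncts, there are finitely many. ∎

## 6 Most specific concepts

An MSC of $a$ is a concept that is certain for $a$ and is subsumed by every concept certain for $a$.

If $a$ reaches a cycle, it has no MSC. Indeed, $\exists w.\top$ is then certain for arbitrarily long words $w$, whereas a satisfiable concept has a model without paths longer than its depth. Example 2 below shows that acyclicity is not sufficient for existence.

### 6.1 Deciding existence

The *cut* $C^{[k]}$ is obtained from $C$ by replacing each node of level $k$ with $\top$ if it is valid, and with $\bot$ otherwise. It has depth at most $k$, and $C^{[k]}\sqsubseteq C$.

**Lemma 17.** *If $M\sqsubseteq C$ and $M$ has depth less than $k$, then $M\sqsubseteq C^{[k]}$.*

*Proof.* We prove the following by induction on $k$. If $C^{[k]}$ fails at $x$, then $C$ fails at an element $x'$ of some interpretation that satisfies the same concepts of depth less than $k$ as $x$.

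For $k=0$, this says only that $C$ is not valid. For $k>0$, take a conjunct of $C^{[k]}$ that fails at $x$. If it is a literal or $\bot$, put $x'=x$. Otherwise it is a restriction with a filler $D^{[k-1]}$. Let $x'$ be a new element with the names and outgoing labelled edges of $x$. Replace each successor $y$ at which this filler fails by a separate element $y'$ given by the induction hypothesis. Then $x'$ has the required properties. ∎

Call $k$ *critical* for $a$ if some concept $C$ is certain for $a$ while $C^{[k]}$ is not. By Lemma 17, an individual with an MSC has only finitely many critical numbers.

*Example 2.* In the acyclic Abox $\{r(a,b),r(b,c),r(a,c)\}$, the individual $a$ has no MSC.

Put $G_0=\top$ and $G_{i+1}=\forall r.\exists r.G_i$. We show by induction that every element satisfies $G_i$ or $\exists r.G_i$. If $G_{i+1}$ fails at $x$, then some successor $y$ has only successors at which $G_i$ fails. These all satisfy $\exists r.G_i$, so $y$ satisfies $G_{i+1}$.

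Applying this at $c$ shows that $\exists r.\exists r.G_i$ is certain for $a$. For $k<2i+2$, its cut at $k$ contains $\bot$, and is not certain by Lemma 4(a). Thus every $k$ is critical.

**Theorem 18.** *For $\mathcal{ALE}$ and $\mathcal{ALER}$ over a given finite vocabulary, with an empty terminology, it is decidable whether an individual of an arbitrary Abox has an MSC. If it has one, the MSC can be computed.*

*Proof.* For an inconsistent Abox the MSC is $\bot$. So assume that $\mathcal A$ is consistent and that $a$ reaches no cycle.

Consider windows with at most $W$ nodes per level that carry *two* families of sets of nodes. Compute a bound $\omega'$ on the number of their isomorphism types, and put $K=2d+\omega'+2$. We claim that for every critical $k\ge K$ there is a larger critical number.

Let $C$ be certain for $a$ while $C^{[k]}$ is not. Both concepts are shallow. By Lemma 13, $C^{[k]}$ has a pruning $D_0$ that is not certain for $a$ and has at most $W$ nodes per level. At each node of level $k$ that is $\bot$ in $D_0$, restore the original subconcept of $C$. The result $C_0$ is a pruning of $C$. It is therefore certain for $a$, and $C_0^{[k]}=D_0$.

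For $h+d<k$, the windows of $C_0$ and $D_0$ at $h$ have the same forest, though possibly different refutable sets. By the choice of $K$, there are levels $d<h<h'<k-d$ and an isomorphism between their forests that respects both families.

In both concepts, replace each node of level $h'$ by the corresponding node of level $h$. Call the results $C_1$ and $D_1$. Then
$$D_1=C_1^{[k+h'-h]} .$$
By Lemma 15, $C_1$ is certain for $a$ and $D_1$ is not. So $k+h'-h$ is critical, which proves the claim.

Compute the conjunction $M$ of all concepts of depth at most $K$ that are certain for $a$. This is an approximation in the sense of [10]. If $a$ has an MSC, then it has finitely many critical numbers, so $K$ is not critical. Every certain $C$ then satisfies $M\sqsubseteq C^{[K]}\sqsubseteq C$. Hence $a$ has an MSC iff $M$ is one.

Add the assertion $M(b)$ for a new individual $b$. Then $M$ is an MSC of $a$ iff the learning problem with positive example $a$ and negative example $b$ has no solution. Theorem 16 decides this. ∎

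### 6.2 Cyclic definitions

A *cyclic concept* is a defined name in a finite system of definitions $X_i=C_i$, interpreted by its greatest fixpoint. The $C_i$ are $\mathcal{ALER}$ concepts in which defined names occur without negation. Such definitions restore MSCs in $\mathcal{ALN}$ and $\mathcal{EL}$ [2, 1]. Here they fail already for the Abox $\{r(a,a)\}$.

**Theorem 19.** *Let $a$ reach a cycle in a plain Abox. No cyclic concept $M$ is both certain for $a$ and subsumed by all $\mathcal{FLE}$ concepts certain for $a$.*

*Proof.* Suppose that $M$ is such a concept. The *type* of an element is the set of defined names and subconcepts of the system that hold there. It is determined by the primitive concept names of the element and by the edge labels and types of its successors. Indeed, these fix the truth values of all restrictions, and the defined names take the greatest solution of the remaining Boolean equations.

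For an ordinary concept $D$, let $F(D)$ be the set of types of the elements, in all interpretations, at which $D$ fails. There are finitely many such sets. Also, $M\sqsubseteq D$ iff no type in $F(D)$ contains $M$.

If $F(D)=F(D')$, then $F(\exists P.D)=F(\exists P.D')$ and $F(\forall P.D)=F(\forall P.D')$. To see this, take an element at which the restriction on $D$ fails, and make a new copy of it. Replace each successor of the copy at which $D$ fails by an element of the same type at which $D'$ fails. The copy has the original type, and the restriction on $D'$ fails there.

Let the word $v$ lead from $a$ to a cycle, let $w$ label that cycle, and let $P$ be the first letter of $w$. Put
$$D_{m,j}=\exists v.\exists w^m.\forall w^j.\exists P.\top .$$
The argument of Example 1 shows that $D_{m,m}$ is certain for $a$ for every $m\ge1$.

Choose $m,p\ge1$ with $F(\forall w^m.\exists P.\top)=F(\forall w^{m+p}.\exists P.\top)$. Prefixing restrictions gives $F(D_{m,m})=F(D_{m,m+ip})$ for all $i\ge0$. Since $M\sqsubseteq D_{m,m}$, we get $M\sqsubseteq D_{m,m+ip}$. All these probes are therefore certain for $a$. For large $i$ this contradicts Lemma 3. ∎

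## 7 Conclusions

Disjunction was excluded from the target language of [3] to make the learner generalize. Under the OWA, with auxiliary symbols allowed, this bias turns a coNP-complete problem into an undecidable one, before any terminology is added. A complete and terminating learner for $\mathcal{ALER}$ must therefore restrict the setting. Over a finite vocabulary, it suffices to close the roles or to have an acyclic positive example.

For bottom-up learning over a finite vocabulary, one can decide whether an example has an MSC. It may fail to have one for three acyclic assertions, and cyclic definitions do not provide one for cyclic plain data.

The bounds in Sections 5 and 6 are large, and we have not determined the exact complexity of these problems. Our reduction uses two roles, and we leave open whether learning from plain Aboxes is decidable with only one.

## References

1. Baader F. *Least common subsumers and most specific concepts in a description logic with existential restrictions and terminological cycles.* Proc. IJCAI 2003.
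2. Baader F., Küsters R. *Computing the least common subsumer and the most specific concept in the presence of cyclic ALN-concept descriptions.* Proc. KI 1998.
3. Badea L., Nienhuys-Cheng S.-H. *A refinement operator for description logics.* Proc. ILP 2000.
4. Botoeva E., Lutz C., Ryzhikov V., Wolter F., Zakharyaschev M. *Query inseparability for ALC ontologies.* Artificial Intelligence 272, 2019.
5. Buchheit M., Donini F., Schaerf A. *Decidable reasoning in terminological knowledge representation systems.* J. Artificial Intelligence Research 1:109–138, 1993.
6. ten Cate B., Funk M., Jung J.C., Lutz C. *SAT-based PAC learning of description logic concepts.* Proc. IJCAI 2023.
7. Funk M., Jung J.C., Lutz C., Pulcini H., Wolter F. *Learning description logic concepts: when can positive and negative examples be separated?* Proc. IJCAI 2019.
8. Jung J.C., Lutz C., Pulcini H., Wolter F. *Logical separability of labeled data examples under ontologies.* Artificial Intelligence 313, 2022.
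9. Jung J.C., Lutz C., Wolter F. *Least general generalizations in description logic: verification and existence.* Proc. AAAI 2020.
10. Küsters R., Molitor R. *Approximating most specific concepts in description logics with existential restrictions.* AI Communications 15(1), 2002.
11. Lehmann J., Hitzler P. *Concept learning in description logics using refinement operators.* Machine Learning 78, 2010.
12. Minsky M. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
13. Schaerf A. *On the complexity of the instance checking problem in concept languages with existential quantification.* J. Intelligent Information Systems 2, 1993.
14. Zarrieß B., Turhan A.-Y. *Most specific generalizations w.r.t. general EL-TBoxes.* Proc. IJCAI 2013.
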